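# The Minimax Rate for the Error Distribution and the Spacing of Quantile Regression Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\varepsilon$, with $X\in[0,1]^d$, $m$ Hölder of order $s$, and an independent centred error $\varepsilon$ with bounded fourth moment and a density that is Hölder of order $\alpha\ge0$. The quantile regression curves are then parallel, and the error distribution $F$ fixes their spacing. For uniform design we show that the minimax rate for $F$ in the supremum norm is $n^{-\kappa+o(1)}$, where
$$\kappa=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{(1+\alpha)s}{d+s\min(2,1+2\alpha)}\Big\}.$$
The same holds for an unknown design density bounded above and below, provided $s\ge d/4$ or $\alpha\le1+4s/d$. For both designs, root-$n$ estimation is possible if $s$ exceeds $d/\min\{4,\max(1,2\alpha)\}$ and impossible if $s$ is smaller. The spacing of two quantile curves obeys the same rates when the error density is bounded below near the two quantiles.

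*Keywords:* Quantile Regression; Error Distribution; Minimax Rate; Residual Empirical Process; Cluster Expansion

*JEL classification:* C14; C21

## 1 Introduction

Quantile curves are often drawn in order to be compared. The distance between the 0.9-curve and the median curve of log wages, for example, measures inequality among workers with the same characteristics. Härdle and Song (2008) describe the uniform fluctuation of a single estimated curve; see Belloni et al. (2019) and Cattaneo et al. (2024) for later theory. If the curves are parallel, as in the simulation model of Härdle and Song, their distance is one number. One may then hope to estimate it at the parametric rate, however slowly the curves themselves converge. We determine when this is so, and what the best rate is otherwise.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon,\qquad X\in J=[0,1]^d,$$
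and $\varepsilon$ is centred and independent of $X$, with cdf $F$, pdf $f$ and quantiles $q_p=F^{-1}(p)$. The $p$-quantile curve is $l_p(x)=m(x)+q_p$. Write $s$ and $\alpha$ for the Hölder orders of $m$ and $f$.

The usual estimator of $F$ is the empirical cdf of residuals, studied by Akritas and Van Keilegom (2001), Müller et al. (2007, 2009) and Neumeyer and Van Keilegom (2010). Efromovich (2005) treats the density. Müller et al. (2009) obtain the root-$n$ rate when $s>3d/2$ and $\alpha>d/(2s)$, under a moment condition. A standard sample-splitting argument reduces this to $s\min(\alpha,1)>d/2$. Apart from $n^{-1/2}$, the only lower bound known to us is of the type $n^{-4s/(4s+d)}$, which arises for the error variance (Robins et al., 2008; Shen et al., 2020). It puts the threshold no higher than $d/4$.

Put
$$\beta=\frac{(1+\alpha)s}{d+s\min(2,1+2\alpha)},\qquad \kappa=\min\Big\{\frac12,\frac{4s}{4s+d},\beta\Big\}.\tag{1}$$
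Under the assumptions of Section 2 we prove that $\kappa$ is the minimax exponent for uniform design. It is also the exponent for unknown design if $s\ge d/4$ or $\alpha\le1+4s/d$. For both designs the root-$n$ threshold is
$$s_*=\begin{cases}d,&0\le\alpha\le1/2,\\ d/(2\alpha),&1/2\le\alpha\le2,\\ d/4,&\alpha\ge2.\end{cases}\tag{2}$$

Two phenomena produce $\beta$. First, a small ripple in $f$ can be reversed without visible effect, because the reversal can be absorbed in the unknown curve. This is a quantitative relative of the failure of Kotlarski's (1967) identification result for vanishing characteristic functions. We prove it by a cluster expansion, a tool from statistical mechanics (Friedli and Velenik, 2017).

Second, a feature of $f$ that is sharp enough to bias the residual cdf seriously can itself be used to locate $m$. That irregular densities permit faster estimation of location is classical (Ibragimov and Has'minskii, 1981; Baraud et al., 2017). Our fit exploits this at all scales at once. It is a minimum distance estimator in the spirit of Yatracos (1985) and Davies and Kovac (2001).

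Section 2 states the results and constructs the estimator. Section 3 contains the proofs. Section 4 spells out the consequences for comparing wage quantiles.

## 2 Results

For $\gamma>0$, let $\|u\|_{C^\gamma}$ be the maximum of the sup-norms of the derivatives of order less than $\gamma$ and of the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of order $\lceil\gamma\rceil-1$. Both $\|\cdot\|$ and $\|\cdot\|_{C^0}$ denote the sup-norm. Fix $s>0$, $\alpha\ge0$ and a sufficiently large constant $M$.

(A1) $X$ has a density $f_X$ on $J$ with $1/M\le f_X\le M$.

(A2) $\|m\|_{C^s}\le M$.

(A3) $\varepsilon$ is independent of $X$, $\mathsf E\varepsilon=0$, $\mathsf E\varepsilon^4\le M$ and $\|f\|_{C^\alpha}\le M$.

(A4) For given $0<p<p'<1$, $f\ge1/M$ within distance $1/M$ of $q_p$ and of $q_{p'}$.

Assumption (A1) involves no smoothness. For $\alpha=0$, (A3) asks only that $f$ be bounded. Assumption (A4) is used only for spacings.

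Let $\mathcal R_n$ be the infimum of all $r$ for which some estimator satisfies $\mathrm P(\|\hat F-F\|>r)\le1/4$ throughout the model (A1)–(A3). We write $L=\log n$. Constants and stochastic orders are uniform over the model.

**THEOREM 2.1** *Suppose either that $f_X\equiv1$ is known, or that $f_X$ is unknown and at least one of $s\ge d/4$ and $\alpha\le1+4s/d$ holds. There is a $C$ such that, for every $\eta>0$ and all large $n$,*
$$n^{-\kappa-\eta}\le\mathcal R_n\le L^Cn^{-\kappa}.$$
*The lower bound holds for both designs without restriction on $(s,\alpha)$. With (A4) added, the same statements hold for estimating the spacing $l_{p'}-l_p=q_{p'}-q_p$.*

Since $\kappa<1/2$ exactly when $s<s_*$, root-$n$ estimation is impossible below the threshold. Above it no logarithm is lost.

**THEOREM 2.2** *Assume (A1)–(A3) with $f_X$ unknown, and let $s>s_*$. The estimator (4) below satisfies $\|\hat F-F\|=\mathcal O_p(n^{-1/2})$. If $\alpha>0$, then*
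$$\sup_t\Big|\hat F(t)-\frac1n\sum_{i=1}^n\big\{\mathbf 1(\varepsilon_i\le t)+f(t)\varepsilon_i\big\}\Big|=o_p(n^{-1/2}).$$

This is the expansion that Müller et al. (2009) obtain for $s>3d/2$. Put $\hat q_p=\inf\{t:\hat F(t)\ge p\}$.

**COROLLARY 2.1** *Assume the conditions of Theorem 2.2 with $\alpha>0$. Let $0<p_1\le p_0\le p_2<1$, and fix a law with $f>0$ on $[q_{p_1},q_{p_2}]$. Then, in $\ell^\infty[p_1,p_2]$,*
$$n^{1/2}\{(\hat q_p-\hat q_{p_0})-(q_p-q_{p_0})\}\ \Rightarrow\ \frac{\mathbb B(p_0)}{f(q_{p_0})}-\frac{\mathbb B(p)}{f(q_p)},$$
*where $\mathbb B$ is a Brownian bridge.*

This is also the limit for the sample quantiles of the unobserved errors.

We do not decide the logarithmic factors at $s=s_*$. Nor do we determine the exponent for unknown design when $s<d/4$ and $\alpha>1+4s/d$. For the variance, Aronow and Lopatto (2026) show that a rough design can slow the rate, using error laws that vary with $x$. Our estimator depends on $(s,\alpha,M)$ and involves an exhaustive search.

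We now construct it. A *polynomial* always has degree less than $s$. A *strip* is a set
$$S=\{(x,y):x\in Q,\ g(x)<y\le g(x)+z\},$$
where $Q$ is a dyadic cube in $J$, $g$ is a polynomial and $z>0$. Let $N=\lfloor n/L\rfloor$. Call $(m^\circ,F^\circ)$ *admissible* if it satisfies (A2), (A3) with $\alpha=0$, and, for every strip,
$$\Big|\sum_{i\le N}\big[\mathbf 1\{(X_i,Y_i)\in S\}-\mathrm P^\circ(S\mid X_i)\big]\Big|\le L^2\{(N|Q|z)^{1/2}+1\}.\tag{3}$$
Here $\mathrm P^\circ(S\mid x)$ is computed from $(m^\circ,F^\circ)$. Let $\hat m$ be the curve of an admissible pair, or $0$ if there is none. The search may be confined to a finite $n^{-2}$-net in the sup-norm, which settles measurability. Define
$$e=m-\hat m,\qquad B=\max e-\min e,\qquad \bar e=\int ef_X,\qquad \mu_j=\int(e-\bar e)^jf_X .$$

Let $H_n$ and $\bar R$ be the empirical cdf and the mean of the residuals $R_i=Y_i-\hat m(X_i)$, $i>N$. Let $\varphi$ be an even Schwartz function whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\varphi_v=v^{-1}\varphi(\cdot/v)$ and $\delta=L^3n^{-s/(2s+d)}$. The estimator is
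$$\hat F(t)=\tilde F(t+\bar R),\qquad \tilde F=H_n-\sum_{2\le j<1+\alpha}\frac{(-1)^j}{j!}\,\hat\mu_j\,(H_n*\varphi_\delta)^{(j)},\tag{4}$$
with $\hat\mu_j$ from Lemma 3.3. In the construction and in the upper bounds we replace $\alpha$ by $\min(\alpha,2)$. The one exception is uniform design with $s<d/4$, where we use $\min(\alpha,3)$. For $\alpha\le1$ the sum in (4) is empty.

The component of $F$ at scale $v$, and its size, are
$$G_v=F*(\varphi_v-\varphi_{2v}),\qquad A_v=\|G_v\|.$$
Let $T(w)=Nw^{d/s}$. This is the order of the number of observations in a cube on which $m$ is a polynomial up to error $w$. The next lemma says that a large component of $F$ forces an accurate fit.

**LEMMA 2.1** *There is a constant $V$ such that, with probability $1-\mathcal O(n^{-2})$, we have $B\le\delta$ and, unless $B=0$,*
$$A_v\,\frac wv\le CL^2\Big[\Big\{\frac v{T(w)}\Big\}^{1/2}+\frac1{T(w)}\Big],\qquad w=\min(v,B),\quad 0<v\le V.\tag{5}$$

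The lower bound rests on the following lemma, in which $F_0$ is the standard logistic cdf.

**LEMMA 2.2** *Let $f_X\equiv1$, $\alpha>0$, $\eta>0$ and $t\in\mathbb R$. For large $n$ there are cdfs $F_+,F_-$ satisfying (A3), and a prior on curves satisfying (A2), with the following properties.*

*(i) $F_\pm(t)=F_0(t)\pm r$ for some $r\ge n^{-\beta-\eta}$. Moreover $F_\pm=F_0$ outside a shrinking neighbourhood of $t$, and $\|F_\pm'-F_0'\|\to0$.*

*(ii) The total variation distance between the two resulting mixture laws of the sample tends to zero.*

## 3 Proof

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Let $\mathrm P_k$ be the empirical measure of $k\le n$ i.i.d. observations. For a class of sets of bounded VC dimension, with probability $1-\mathcal O(n^{-2})$,
$$k|\mathrm P_k(S)-\mathrm P(S)|\le C[\{k\mathrm P(S)L\}^{1/2}+L]\quad\text{for all }S\text{ in the class}.\tag{6}$$

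Put $\Psi(u)=\int_{-\infty}^u(\varphi-\varphi_2)$. This is a Schwartz function with spectrum in $1/2\le|\xi|\le2$, and
$$G_v(t)=\mathsf E\,\Psi\{(t-\varepsilon)/v\}.$$
All moments of $\Psi$ vanish, so $A_v\le Cv^{1+\alpha}$.

Choose a Schwartz function $K$ whose Fourier transform is $1$ on that annulus and $0$ near the origin. Then $G_v=G_v*v^{-1}K(\cdot/v)$, and $K$ has a Schwartz primitive. Hence, for $j=1,2$ and every interval $I$,
$$\|G_v^{(j)}\|\le C_1A_vv^{-j},\qquad \Big|\int_IG_v\Big|\le C_1vA_v.\tag{7}$$

**LEMMA 3.1** *Let $G=G_v$, $A=A_v$, $\|e\|_{C^s}\le2M$ and $w=\min(v,B)>0$. Let $h_0$ be the largest of $1,\frac12,\frac14,\dots$ with $h_0^s\le w$. There are constants $c,\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ is a power of $\frac12$, and a function $G^\circ$ and a number $\zeta$ satisfy*
$$\sup_t\big|\mathsf E[G\{t-e(X)\}\mid X\in Q]-G^\circ(t)\big|\le\zeta,\qquad \|G^\circ\|\ge A-\zeta\tag{8}$$
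*for all dyadic cubes $Q$ of side $\gamma h_0$, then $\zeta\ge cAw/v$.*

**Proof.** Suppose $e$ has oscillation $O$ on a cube of side $h_0$. If $s\le1$, then $O\le Cw$. If $s>1$, Taylor's formula and the equivalence of norms on polynomials give
$$|\nabla e|\le C(O+w)/h_0\quad\text{on that cube}.\tag{9}$$
Fix a large constant $C_2$.

*Case 1: $O\le C_2w$ on every dyadic cube of side $h_0$.* By (9), or by Hölder continuity if $s\le1$, the oscillation on cubes of side $\gamma h_0$ is at most $C\gamma^{s\wedge1}w$. By (7) and (8), for every $x$,
$$\|G\{\cdot-e(x)\}-G^\circ\|\le\zeta+C\gamma^{s\wedge1}Aw/v.$$
The range of $e$ is an interval of length $B\ge w$. Therefore
$$\omega:=\sup_{|u|\le w}\|G(\cdot+u)-G\|\le2\zeta+C\gamma^{s\wedge1}Aw/v.$$
By (7), averages of $G$ over intervals of length $2C_1v$ are at most $A/2$ in absolute value. Thus $A/2\le\lceil2C_1v/w\rceil\,\omega$, so $\omega\ge cAw/v$. The claim follows for small $\gamma_0$.

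*Case 2: $O>C_2w$ on some dyadic cube $Q_0$ of side $h_0$.* Then $s>1$ and $w=v$, and $|\nabla e|\le CO/h_0$ on $Q_0$.

Move from a minimiser of $e$ to a maximiser one coordinate at a time. This gives an axis-parallel chord of $Q_0$ along which $e$ varies by at least $O/d$. By the gradient bound, a fixed positive fraction of the parallel chords have images under $e$ containing a common interval $I$ of length $O/(2d)$. On each such chord, the preimage of a Borel set $E\subset I$ has length at least $ch_0|E|/O$.

By (A1), the law of $e(X)$ given $X\in Q_0$ therefore dominates $c'$ times the uniform law on $I$, where $c'>0$ depends on neither $C_2$ nor $\gamma$. For $C_2\ge4dC_1$ we have $|I|\ge2C_1v$, and (7) gives
$$\big|\mathsf E[G\{t-e(X)\}\mid X\in Q_0]\big|\le(1-c'/2)A\quad\text{for all }t.$$
Averaging (8) over the subcubes of $Q_0$ yields $A-\zeta\le\|G^\circ\|\le(1-c'/2)A+\zeta$. Hence $\zeta\ge c'A/4$. $\square$

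**Proof of Lemma 2.1.** Apply (6) to the dyadic cubes, to the strips, and to the sections $\{x:(x,m(x)+u)\in S\}$ of strips. Each class has bounded VC dimension, since its members are intersections of a box with at most two sets defined by the sign of a function from a fixed finite-dimensional space. We work on the resulting event.

We have $\mathrm P(S)\le M^2|Q|z$. Average the bound for sections over $u\sim F$ and use Jensen's inequality. This shows that both $N\mathrm P_N(S)$ and $\sum_{i\le N}\mathrm P(S\mid X_i)$ lie within $C\{(N|Q|zL)^{1/2}+L\}$ of $N\mathrm P(S)$. So for large $n$ the true pair is admissible, as is a nearest point of the net.

Let $(\hat m,F^\circ)$ be the selected pair. Let $G^\circ$ be the component of $F^\circ$ at scale $v$, and $A^\circ=\|G^\circ\|$. Then $G^\circ$ satisfies (7) with $A^\circ$ in place of $A_v$, and $A^\circ\le Cv$. Write $G=G_v$ and $A=A_v$.

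For $\psi(u)=\Psi(-u/v)$,
$$\psi(u)=\int_{-\infty}^0\psi'(z)\mathbf 1(z<u\le0)\,dz-\int_0^\infty\psi'(z)\mathbf 1(0<u\le z)\,dz.$$
Also $\int|\psi'|\le C$ and $\int|\psi'(z)||z|^{1/2}dz\le Cv^{1/2}$. We may thus integrate (3) and (6) over strips. For a cube $Q$ of side $h=\gamma h_0$ and any polynomial $g$, this gives
$$\Big|\mathsf E[G\{g(X)-m(X)\}\mid X\in Q]-\frac{\sum_{i\le N,\,X_i\in Q}G^\circ\{g(X_i)-\hat m(X_i)\}}{N\,\mathrm P(X\in Q)}\Big|\le C\lambda,\tag{10}$$
where $\lambda=L^2[\{v/(Nh^d)\}^{1/2}+1/(Nh^d)]$.

We claim that $Aw/v\le C\lambda$ for a suitable constant $\gamma$. This is trivial if $Nh^d<L^2$, since then $\lambda>1$. Otherwise the number of design points in $Q$ is
$$N\,\mathrm P(X\in Q)\,\big[1+\mathcal O\{(L/(Nh^d))^{1/2}\}\big].$$
As $A^\circ\le Cv^{1/2}$ for bounded $v$, using this count as the denominator in (10) costs only $C\lambda$.

Take $g$ equal to $t$ plus the Taylor polynomial of $\hat m$ on $Q$. By (7),
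$$\big|\mathsf E[G\{t-e(X)\}\mid X\in Q]-G^\circ(t)\big|\le C\{\lambda+\gamma^s(A+A^\circ)w/v\}.$$
In particular $A^\circ\le2A+C\lambda$ for small $\gamma$. Taking instead $t$ plus the Taylor polynomial of $m$ gives
$$A\le A^\circ+C(\lambda+\gamma^sAw/v).$$
So (8) holds with $\zeta=C(\lambda+\gamma^sAw/v)$, where $C$ does not depend on $\gamma$. For a small enough $\gamma$, Lemma 3.1 proves the claim. Since $Nh^d\asymp T(w)$, we obtain (5).

Finally, $A_V\ge\|\Psi\|-\|\Psi'\|\,\mathsf E|\varepsilon|/V\ge\|\Psi\|/2$ for a large constant $V\ge4M\ge B$. Taking $v=V$ in (5) gives $B^2T(B)\le CL^4$. Hence $B\le\delta$ for large $n$. $\square$

For the rest of the upper bounds we condition on the first $N$ observations, on the event of Lemma 2.1. Put $n'=n-N$, and let $H(t)=\mathsf E F\{t-e(X)\}$ be the cdf of a residual.

**LEMMA 3.2** *Let $\alpha\le1$. Then $\|H-F(\cdot-\bar e)\|\le L^Cn^{-\min(\beta,1/2)}$. If $s>s_*$, the left side is $o(n^{-1/2})$.*

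**Proof.** We may assume $B>0$. Expand
$$F=F*\varphi_{2V}+\sum_{j\ge0}G_{V2^{-j}}.$$
The first term has a bounded second derivative, so it contributes at most $C\delta^2$. The scales $v<1/n$ contribute at most $C/n$. By (7), each of the other $\mathcal O(L)$ scales contributes at most $CA_v\min(1,B^2/v^2)$.

With $w=\min(v,B)$, this quantity is at most $Cw^{1+\alpha}$, because $A_v\le Cv^{1+\alpha}$ and $\alpha\le1$. By (5) it is also at most $CL^2[\{w/T(w)\}^{1/2}+1/T(w)]$. If the term $1/T(w)$ dominates, then $w^{1+\alpha}\le w\le\{w/T(w)\}^{1/2}$. Consequently
$$\|H-F(\cdot-\bar e)\|\le C(L^3D+\delta^2+1/n),\qquad D=\sup_{0<w\le\delta}\min\{w^{1+\alpha},(Nw^{d/s-1})^{-1/2}\}.$$
There are three cases.

- If $\alpha\ge1/2$, then $D$ and $\delta^2$ are at most $\delta^{1+\alpha}\le L^Cn^{-\beta}$.
- If $\alpha<1/2$ and $s\le d$, the second function in the minimum is nonincreasing. The two functions cross at height $N^{-\beta}$, so $D\le N^{-\beta}$. Here $\beta\le3s/(4s+2d)$, so $\delta^2$ is of smaller order.
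- If $\alpha<1/2$ and $s>d$, then $D\le N^{-1/2}\delta^{(s-d)/(2s)}$. Both this and $\delta^2$ are smaller than $n^{-1/2}$ by a power of $n$.

As $s>s_*$ implies $\beta>1/2$, both assertions follow. $\square$

The next lemma uses familiar devices: a residual sum of squares (Hall and Marron, 1990) and projection U-statistics (Bickel and Ritov, 1988; Kerkyacharian and Picard, 1996).

**LEMMA 3.3** *There are estimators with $|\hat\mu_j|\le\delta^j$ such that:*

*(a) under (A1), $\hat\mu_2-\mu_2=o_p(n^{-1/2})+\mathcal O_p\{(L/n)^{2s/d}\}$;*

*(b) if $f_X\equiv1$ and $s<d/4$, then $\hat\mu_j-\mu_j=\mathcal O_p(r)$ for $j=2,3$, where $r=n^{-4s/(4s+d)}$.*

**Proof.** Since $|\mu_j|\le\delta^j$, truncation at $\pm\delta^j$ does no harm. On a partition into $k$ equal dyadic cubes, $e$ is within $Ck^{-s/d}$ of a piecewise polynomial. Write $\sigma^2=\mathsf E\varepsilon^2$.

(a) Take $k\asymp n/L$. Let $\Pi_n$ be the least squares projection matrix onto piecewise polynomials at the $n'$ design points, of rank $\nu\le Ck$. Put
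$$\hat\sigma^2=\frac{R^\top(I-\Pi_n)R}{n'-\nu},\qquad \hat\mu_2=\frac{R^\top\Pi_nR-\nu\hat\sigma^2}{n'}-\bar R^2.$$
These are unchanged by adding a constant to $R$, so we may assume $\bar e=0$. Given the design, a quadratic form in the errors with a projection matrix has variance at most $C$ times its rank. Hence $\hat\sigma^2=\sigma^2+\mathcal O_p(n^{-1/2}+k^{-2s/d})$ and
$$R^\top\Pi_nR=\nu\sigma^2+\sum_{i>N}e(X_i)^2+\mathcal O_p(\nu^{1/2}+\delta n^{1/2}+nk^{-2s/d}).$$
Now use $\nu=o(n)$, $\bar R^2=\mathcal O_p(1/n)$ and $\sum_{i>N}e(X_i)^2/n'=\mu_2+\mathcal O_p(\delta^2n^{-1/2})$.

(b) Let $\Pi$ be the $L^2(J)$ projection onto piecewise polynomials. Its kernel is at most $Ck$ in absolute value and vanishes unless both arguments lie in one cube. Write $\Pi_{ij}=\Pi(X_i,X_j)$, and consider the U-statistics with the symmetrised versions of the kernels
$$u_2=R_1R_2\Pi_{12},$$
$$u_3=3R_1^2R_2\Pi_{12}-3R_1R_2R_3\Pi_{12}\Pi_{13}+R_1R_2R_3\int\prod_{i=1}^3\Pi(x,X_i)\,dx.$$
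Their means are
$$\int e^2-\int(e-\Pi e)^2\qquad\text{and}\qquad\int e^3-\int(e-\Pi e)^3+3\sigma^2\bar e.$$
The conditional expectation of either kernel given $i$ of its arguments has second moment at most $Ck^{i-1}$. By Hoeffding's variance formula, the statistic of order $j$ has variance at most $C\sum_{i\le j}k^{i-1}/n^i$.

Take $k\asymp n^2r^2$ for $j=2$ and $k\asymp n^{3/2}r$ for $j=3$. Since $r\ge n^{-1/2}$, both variances are $\mathcal O(r^2)$. Both remainders $k^{-js/d}$ are $\mathcal O(r)$. For $j=3$ this amounts to $4(d+3s)/(d+4s)\le9/2$.

Finally, $\bar e$ and $\mathsf ER^2=\sigma^2+\int e^2$ are estimated at rate $n^{-1/2}$ by sample means. The central moments $\mu_2,\mu_3$ are fixed polynomials in $\bar e$, $\mathsf ER^2$, $\int e^2$ and $\int e^3+3\sigma^2\bar e$, all of which are bounded. Substituting the estimates proves (b). $\square$

**Proof of the upper bounds in Theorem 2.1 and of Theorem 2.2.** For given $\hat\mu_j$, the estimator (4) is unchanged when all residuals are shifted. We may therefore assume $\bar e=0$, so that $\|e\|\le\delta$.

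Let $F_{n'}$ and $\bar\varepsilon'$ be the empirical cdf and mean of $\varepsilon_i$, $i>N$. The events $\{\varepsilon+e(X)\le t\}$ and $\{\varepsilon\le t\}$ differ by sets of probability at most $M\delta$. Applying (6) to these differences gives
$$\|(H_n-H)-(F_{n'}-F)\|=o_p(n^{-1/2}).\tag{11}$$
For $\alpha\le1$ we have $\tilde F=H_n$, and Lemma 3.2 bounds $H-F$.

Now let $1<\alpha\le3$. Taylor's formula gives
$$H=F+\sum_{2\le j<1+\alpha}\frac{(-1)^j}{j!}\mu_jF^{(j)}+\mathcal O(\delta^{1+\alpha}).$$
For each $j$ in this sum,
$$\delta^j\|(F*\varphi_\delta)^{(j)}-F^{(j)}\|\le C\delta^{1+\alpha},$$
$$\delta^j\|\{(H-F)*\varphi_\delta\}^{(j)}\|\le\delta^{j+2}\|(F*\varphi_\delta)^{(j+2)}\|\le C\delta^{1+\alpha}.$$
The first bound holds because the moments of $\varphi$ of positive order vanish. The second uses $\bar e=0$ and $j+2\ge1+\alpha$. Moreover, since $\int\varphi^{(j)}=0$, inequality (6) for intervals yields
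$$\delta^j\|\{(H_n-H)*\varphi_\delta\}^{(j)}\|=\mathcal O_p\{(\delta L/n)^{1/2}+L/n\}=o_p(n^{-1/2}).$$
Combining these bounds with $|\hat\mu_j|\le\delta^j$ and (11),
$$\|\tilde F-F_{n'}\|\le C\delta^{1+\alpha}+C\sum_{2\le j<1+\alpha}|\hat\mu_j-\mu_j|+o_p(n^{-1/2}).\tag{12}$$

We compare (12) with $n^{-\kappa}$.

- If $s\ge d/4$, use Lemma 3.3(a). Both $2s/d$ and $3s/(2s+d)$ are at least $1/2$, strictly so if $s>d/4$. Capping $\alpha$ at $2$ therefore loses nothing.
- If $s<d/4$ and $\alpha\le1+4s/d$, then $\alpha<2$ and $\beta\le2s/d$. Lemma 3.3(a) again suffices.
- If $s<d/4$ and $f_X\equiv1$, use Lemma 3.3(b). As $\delta^4=o(r)$, capping $\alpha$ at $3$ loses nothing.

So in all cases of Theorem 2.1, $\|\tilde F-F_{n'}\|=\mathcal O_p(L^Cn^{-\kappa})$. If $s>s_*$, it is $o_p(n^{-1/2})$.

Next, $\bar R=\bar\varepsilon'+\mathcal O_p(\delta n^{-1/2})=\mathcal O_p(n^{-1/2})$. By (6) for intervals, uniformly in $t$,
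$$F_{n'}(t+\bar R)=F_{n'}(t)+F(t+\bar R)-F(t)+o_p(n^{-1/2}).$$
Since $f\le M$, the rate statements follow. If $\alpha>0$, then $F(t+\bar R)-F(t)=f(t)\bar\varepsilon'+o_p(n^{-1/2})$. As $N=o(n)$, averages over $i>N$ may be replaced by averages over the whole sample. This proves Theorem 2.2.

Under (A4), $|\hat q_p-q_p|\le M\|\hat F-F\|$ once the right side is small, and likewise for $p'$. This gives the upper bound for the spacing. $\square$

**Proof of Corollary 2.1.** Let $F_n$ and $\bar\varepsilon$ be the empirical cdf and mean of all $n$ errors. By Theorem 2.2 and the argument just given, $\Delta=\|\hat F-F_n(\cdot+\bar\varepsilon)\|=o_p(n^{-1/2})$. Hence
$$F_n^{-1}(p-\Delta)-\bar\varepsilon\le\hat q_p\le F_n^{-1}(p+\Delta)-\bar\varepsilon.$$
The shift $\bar\varepsilon$ cancels in differences. The sample quantile process converges weakly to the continuous process $-\mathbb B(p)/f(q_p)$ on a neighbourhood of $[p_1,p_2]$, and the assertion follows. $\square$

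**Proof of Lemma 2.2.** Let $\tau=\min(2,1+2\alpha)$ and $\rho=n^{-\eta'}$, with $\eta'>0$ small. Put
$$1/h=\lceil(n\rho^{-4})^{1/(d+\tau s)}\rceil,\qquad a=h^s,\qquad b=\rho a.$$
For small $\eta'$ and large $n$,
$$nh^da^\tau\le\rho^4,\qquad a+b^\alpha\le\rho^2,\qquad h^{-d}\le n,\qquad b^{1+\alpha}\ge n^{-\beta-\eta}.\tag{13}$$

*The hypotheses.* Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. With $u_0=t-\pi b/2$, define
$$F^\vartheta(u)=F_0(u)+b^{1+\alpha}\chi\Big(\frac{u-u_0}a\Big)\sin\Big(\frac{u-u_0}b+\vartheta\Big).$$
Its derivative $f^\vartheta$ is $f_0=F_0'$ plus $b^\alpha$ times a function of $u/b$ whose derivatives are bounded uniformly in $n$ and $\eta'$. So $f^\vartheta$ is a density with bounded $C^\alpha$ norm. For $\vartheta\in\{0,\pi\}$ the perturbation of $F_0$ is odd about $u_0$, so the mean is zero. Thus $F_+=F^0$ and $F_-=F^\pi$ satisfy (A3) and (i), with $r=b^{1+\alpha}$.

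Divide $J$ into cubes of side $h$. Let $\{K_c\}$ be a nonnegative partition of unity indexed by the vertices $c$, made of translates of one smooth function rescaled by $h$, with $K_c$ supported on the cubes containing $c$. The prior is the law of
$$m_\xi=a\sum_c\xi_cK_c,$$
where the $\xi_c$ are i.i.d. with a fixed $C^\infty$ density supported in $[-1,1]$. Then $\|m_\xi\|\le a$ and (A2) holds.

*Step 1: each cube carries little information.* Take as reference law $X$ uniform and $Y\sim f_0$ independent of $X$. The likelihood ratio is $\prod_Q\Lambda_Q$, where
$$\Lambda_Q=\prod_{X_i\in Q}\{1+U(X_i,Y_i)\},\qquad U(x,y)=\frac{f^\vartheta\{y-m_\xi(x)\}}{f_0(y)}-1.$$
The factor $\Lambda_Q$ depends only on $\vartheta$ and on the $\xi_c$ at the vertices of $Q$. Introduce the operator
$$\mathcal D=\sum_c\frac\partial{\partial\xi_c}+\frac1\rho\frac\partial{\partial\vartheta}.$$
Since $\mathcal Dm_\xi=a$, it annihilates the phase $\{y-m_\xi(x)-u_0\}/b+\vartheta$. The logistic density satisfies $|f_0^{(j)}(y-u)|\le C_jf_0(y)$ for $|u|\le1$. Hence, for each fixed $j\ge0$,
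$$|\mathcal D^jU|\le CW(y),\qquad W(y)=a+b^\alpha\mathbf 1(|y-u_0|\le2a).$$
Furthermore,
$$\int\mathcal D^jU\,f_0\,dy=0,\qquad\int W^2f_0\,dy\le Ca^\tau,\qquad|\mathcal D^j\log(1+U)-\mathcal D^jU|\le CW^2.$$

Under any true parameter $(\xi',\vartheta')$, the conditional density of $Y$ is $\{1+\mathcal O(W)\}f_0$. Given $X$, the first two moments of $\mathcal D^j\log(1+U)$ are therefore $\mathcal O(a^\tau)$. By (13), $\mathcal D^j\log\Lambda_Q$ is a sum of $n$ independent terms bounded by $C\rho^2$, with total mean and variance $\mathcal O(\rho^4)$. By Bernstein's inequality it exceeds $\rho/4$ in absolute value with probability at most $2e^{-c/\rho}$.

This sum depends on $2^d+1$ bounded parameters, with a Lipschitz constant polynomial in $n$. Fix $k=\lceil2/\eta'\rceil$. A union bound over a net of polynomial size gives an event $\mathcal G$ on which $|\mathcal D^j\log\Lambda_Q|\le\rho/2$ for all $Q,\xi,\vartheta$ and $0\le j\le k$. Its probability tends to one uniformly in the true parameter.

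On $\mathcal G$, the quantities $w_Q=\Lambda_Q/(1-2\rho)-1$ satisfy
$$\rho\le w_Q\le4\rho,\qquad|\mathcal D^jw_Q|\le C\rho\quad(j\le k).\tag{14}$$

*Step 2: only small clusters matter.* Fix a sample in $\mathcal G$. Up to a factor that does not depend on $\vartheta$, the mixture likelihood is
$$Z(\vartheta)=\mathsf E_\xi\prod_Q(1+w_Q)=\sum_{\mathcal S}z_{\mathcal S}(\vartheta),\qquad z_{\mathcal S}(\vartheta)=\mathsf E_\xi\prod_{Q\in\mathcal S}w_Q>0.$$
The sum runs over all sets $\mathcal S$ of cubes. Call two cubes adjacent if they share a vertex. By independence of the $\xi_c$, $z_{\mathcal S}$ is the product of $z_{\mathcal C}$ over the connected components $\mathcal C$ of $\mathcal S$.

By (14), the sets $\mathcal S$ containing a given collection of $k$ cubes contribute at most $(4\rho)^kZ(\vartheta)$. There are at most $Cn$ connected collections of $k$ cubes, and $n\rho^k\le1/n$. So the sets having a component of size $k$ or more contribute $\mathcal O(1/n)Z(\vartheta)$.

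*Step 3: small clusters do not see the phase.* Let $|\mathcal C|<k$, and use
$$\frac\partial{\partial\vartheta}=\rho\Big(\mathcal D-\sum_c\frac\partial{\partial\xi_c}\Big),$$
where only the at most $2^dk$ vertices of $\mathcal C$ matter. Expand the $k$-th power of this operator and integrate the $\xi$-derivatives by parts onto the prior density. By (14),
$$|z_{\mathcal C}^{(k)}(\vartheta)|\le C\rho^{k+|\mathcal C|},\qquad\text{whereas}\qquad z_{\mathcal C}(\vartheta)\ge\rho^{|\mathcal C|}.$$
The function $z_{\mathcal C}$ is $2\pi$-periodic, so each of its derivatives has a zero. Its oscillation is therefore at most $(2\pi)^k\|z_{\mathcal C}^{(k)}\|$. Hence $z_{\mathcal C}(\pi)/z_{\mathcal C}(0)=1+\mathcal O(\rho^k)$.

A set $\mathcal S$ has at most $n$ components. If all of them have size less than $k$, then $z_{\mathcal S}(\pi)/z_{\mathcal S}(0)=1+\mathcal O(1/n)$. With Step 2, $Z(\pi)/Z(0)=1+\mathcal O(1/n)$ uniformly on $\mathcal G$. Both mixtures give $\mathcal G$ probability tending to one, which proves (ii). $\square$

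**Proof of the lower bounds in Theorem 2.1.** We use $f_X\equiv1$ throughout. Suppose two mixtures of laws from the model are within $1/4$ in total variation, and the target takes one value under each. Then the minimax risk is at least half the distance between these values. We give one pair for each term of (1).

*The term $1/2$.* Take $m=0$ and errors $\mathrm N(0,1)$ or $\mathrm N(0,1+cn^{-1/2})$, with $c$ small.

*The term $4s/(4s+d)$.* This is the familiar construction for the variance. Take $h\asymp n^{-2/(4s+d)}$ and $a=h^s/L$. Renormalise the $K_c$ so that $\sum_cK_c^2=1$. Compare $m=0$, $\varepsilon\sim\mathrm N(0,1+a^2)$ with $m=a\sum_c\xi_cK_c$, $\varepsilon\sim\mathrm N(0,1)$, where the $\xi_c$ are now i.i.d. standard normal.

Given the design, the two laws are centred normal with covariances $(1+a^2)I$ and $I+a^2\Gamma$. The matrix $\Gamma$ is positive semidefinite with unit diagonal, and $\Gamma_{ij}=0$ unless $|X_i-X_j|\le Ch$. The Kullback–Leibler divergence is at most
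$$Ca^4\,\mathsf E\sum_{i\ne j}\Gamma_{ij}^2\le Ca^4n^2h^d\to0.$$
Conditioning the prior on $\max_c|\xi_c|\le L$ ensures (A2) and changes the mixture by $o(1)$. Both $F$ and the spacing differ between the hypotheses by order $a^2\asymp L^{-2}n^{-4s/(4s+d)}$.

*The term $\beta$.* For $\alpha>0$, apply Lemma 2.2 with $t=F_0^{-1}(p')$. The two cdfs differ by $2r$ at $t$. Their $p$-quantiles agree, and their $p'$-quantiles differ by at least $cr$ because the densities are bounded. Assumption (A4) holds for large $M$. For $\alpha=0$, the same laws with any small positive $\alpha$ belong to the model, and $\beta$ is continuous in $\alpha$. $\square$

## 4 Application

Let $Y$ be the log wage and $X$ a vector of $d$ continuous characteristics. Suppose (A1)–(A4) hold with $s=2$, and that the target is the gap between the 0.9-curve and the median curve. Theorems 2.1 and 2.2 give the following picture.

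| Error density | Root-$n$ rate attained | Root-$n$ rate impossible |
|---|---|---|
| $0\le\alpha\le1/2$ | $d=1$ | $d\ge3$ |
| $\alpha=1$ | $d\le3$ | $d\ge5$ |
| $\alpha\ge2$ | $d\le7$ | $d\ge9$ |

The condition $s>3d/2$ covers only $d=1$. In the middle column, when $\alpha>0$, Corollary 2.1 gives the gap the limit law it would have if $m$ were known.

With a Lipschitz error density and six covariates, the best possible rate for the gap is $n^{-2/5+o(1)}$, even for uniformly distributed covariates. The error variance is still estimable at rate $n^{-1/2}$ in that setting. A quantile measure of inequality can thus be strictly harder to estimate than a moment measure.
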